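\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}

\title{An efficient approximation scheme for early work on identical machines with arbitrary due dates and a common machine capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-preemptive scheduling on $m$ identical parallel machines, where $m$ is part of the input and no machine may receive more than $N$ jobs. The {\em early work\/} of a job is the part of it processed before its due date. Gy\"orgyi and Kis gave a polynomial time approximation scheme (PTAS) for maximizing the total early work when all jobs have the same due date. We strengthen their theorem in two ways at once: the due dates may be arbitrary, and the scheme is efficient (an EPTAS), with running time $2^{(1/\varepsilon)^{O(1)}}$ times a fixed polynomial. The special case without the bound $N$ answers a question of Li. For the total {\em weighted\/} early work we obtain a PTAS in general, and an EPTAS if no job is longer than its due date or if the due date is common. The main tool is a rounding procedure for the configuration LP that respects the bound $N$ and loses only an $O(m^{-1/17})$ fraction of the value. The results carry over to late work with a shifted objective, and to resource leveling with unit time jobs.
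\end{abstract}

\section{Introduction}

Under the late work criterion of \citet{blazewicz}, a job is charged for the amount of its processing that falls after its due date. The complementary criterion, early work, rewards the amount that falls before it. The two criteria have the same optimal schedules, but the optimal late work may be zero, so approximation results are usually stated for the early work. \citet{survey} surveys both.

These criteria suit situations in which a partly finished job has a proportional value, such as processing measurements before they become obsolete, or delivering part of an order on time. In such situations different jobs typically have different due dates, and often different values per unit of work.

Three gaps in the known results motivate this paper.
\begin{enumerate}[i)]
\item \citet{gk} give a PTAS for early work on identical machines with a bound on the number of jobs per machine, but only for a common due date. \citet{li} asks whether a PTAS exists for distinct due dates, even without such a bound.
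\item The running time bound of \citet{gk} is a polynomial whose degree grows with $1/\varepsilon$. The known efficient schemes do not handle the bound on the number of jobs, which is the constraint needed for the application to resource leveling.
\item These schemes do not allow job weights.
\end{enumerate}

We close the first two gaps with a single algorithm, and we give approximation schemes for the weighted problem as well. All our algorithms are deterministic, and the number of machines is always part of the input.

\subsection{Problem formulations and terminology}

There are $n$ jobs and $m$ identical machines. Job $j$ has a processing time $p_j$, a due date $d_j$ and a weight $w_j$, all non-negative integers. A {\em schedule\/} gives each job a machine and a starting time $t_j\geq 0$, so that the jobs of a machine do not overlap and each machine receives at most $N$ jobs. The {\em machine capacity\/} $N$ is part of the input, and $mN\geq n$. The early work of job $j$, when started at time $t$, is
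\[
X_j(t):=\min\{p_j,\max\{0,d_j-t\}\}.
\]
We use this formula for negative $t$ as well. The function $X_j$ is non-increasing, and a delay of $\Delta$ decreases it by at most $\Delta$. The {\em value\/} of a schedule is its weighted early work $X_w:=\sum_j w_jX_j(t_j)$, and $\OPT$ denotes the maximum value. The weighted late work is
\begin{equation}\label{eq:XY}
Y_w:=\sum_j w_jp_j-X_w.
\end{equation}
For unit weights we write $X$ and $Y$, and we let $p_{sum}:=\sum_jp_j$. In the three-field notation our problems are $P|n_i\leq N|X$ and $P|n_i\leq N|X_w$. The entry $d_j=d$ indicates a common due date.

In the {\em resource leveling problem\/}, unit time jobs with resource requirements $a_j$ must be assigned to $T$ time periods, with at most one job per machine in each period. Given a limit $L$, one maximizes the total resource usage $\tilde X$ below $L$, or minimizes the total usage $\tilde Y$ above $L$. We let $a_{sum}:=\sum_ja_j$.

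A {\em PTAS\/} finds, for each fixed $\varepsilon\in(0,1/2]$, a solution of relative error at most $\varepsilon$ in time polynomial in the input size $|I|$. It is an {\em EPTAS\/} if the running time is $f(\varepsilon)|I|^{O(1)}$, where $f$ is computable and the exponent does not depend on $\varepsilon$. It is an {\em FPTAS\/} if, moreover, $f$ is polynomial in $1/\varepsilon$.

A {\em partial schedule\/} is a schedule of a subset of the jobs. Since $mN\geq n$, the missing jobs can be appended to it without decreasing its value, so it suffices to construct partial schedules. Deleting jobs and closing idle times never decreases the early work of a remaining job. We may therefore set aside the jobs with $p_jd_jw_j=0$ and assume that all data are positive. We also assume $N\leq n$ and $m<n$, since for $m\geq n$ it is optimal to give each job its own machine. Finally, let
\[
q_j:=\min\{p_j,d_j\},\qquad V:=\max_j w_jq_j .
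\]
Scheduling a single job shows that $V\leq\OPT$.

\subsection{Previous work}

For a common due date, \citet{chen16} show that the problem is strongly NP-hard, so it has no FPTAS unless $P=NP$. \citet{sc} give a PTAS for two machines, and \citet{chen20} an FPTAS for any fixed number of machines. The objective of $P|d_j=d|X$ is the sum of a concave function of the machine loads. Hence the EPTAS of \citet{alon} and the faster one of \citet{jkv} apply to it, and \citet{li} describes a direct EPTAS. \citet{pss} use the configuration LP of this problem to analyse online algorithms and the LPT rule. They also show that the optimum can be as small as $46/47$ of the LP value.

Machine capacities are treated by \citet{gk}, whose main theorem is a PTAS for $P|d_j=d,n_i\leq N|X$. They extend it to the objective $c\cdot p_{sum}+Y$ for any constant $c>0$. They also prove that resource leveling with $m'$ machines, $T$ periods and limit $L$ is equivalent to the scheduling problem with $m=T$, $N=m'$, $d=L$ and $p_j=a_j$, where $\tilde X=X$ and $\tilde Y=Y$ for corresponding schedules.

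For distinct due dates, \citet{hpw} give a dynamic program for the weighted late work on one machine, and \citet{kpw} give an FPTAS. For the weighted early work on parallel machines, \citet{choi} give a pseudo-polynomial algorithm for fixed $m$, and approximation algorithms for equal weights and for a common due date. We know of no earlier approximation scheme for early work with distinct due dates when $m$ is part of the input.

For the related problem of throughput maximization, \citet{ilm} obtain a ratio of $1-O(\sqrt{(\log m)/m})-\varepsilon$. Their model has no machine capacities. Without capacities, a set of time intervals fits on $m$ machines as soon as no point is covered more than $m$ times. With capacities this is false, even if there are at most $mN$ intervals.

\subsection{Results of the paper}

Our main result is proved in Section~\ref{sec:eptas}.

\begin{theorem}\label{thm:main}
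There is an EPTAS for $P|n_i\leq N|X$ with arbitrary due dates. Its running time is $2^{(1/\varepsilon)^{O(1)}}|I|^{O(1)}$.
\end{theorem}

The case $d_j=d$ improves the PTAS of \citet{gk} to an EPTAS, and the case $N=n$ answers the question of \citet{li}. In Section~\ref{sec:weights} we turn to arbitrary weights.

\begin{theorem}\label{thm:wptas}
There is a PTAS for $P|n_i\leq N|X_w$ with arbitrary due dates.
\end{theorem}

\begin{theorem}\label{thm:weptas}
There is an EPTAS for $P|n_i\leq N|X_w$ restricted to the instances with $p_j\leq d_j$ for all $j$.
\end{theorem}

If the due date $d$ is common, then replacing each $p_j$ by $\min\{p_j,d\}$ does not change the value of any job sequence. This gives the following.

\begin{corollary}
There is an EPTAS for $P|d_j=d,n_i\leq N|X_w$.
\end{corollary}

By (\ref{eq:XY}), the weighted late work of a schedule of value at least $(1-\varepsilon)\OPT$ exceeds the minimum by at most $\varepsilon\sum_jw_jp_j$. Together with the equivalence quoted above, this yields two more corollaries for every constant $c>0$.

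\begin{corollary}
For arbitrary due dates, there is an EPTAS for $P|n_i\leq N|c\cdot p_{sum}+Y$, and a PTAS for $P|n_i\leq N|c\sum_jw_jp_j+Y_w$.
\end{corollary}

\begin{corollary}
The resource leveling problems $P|p_j=1|\tilde X$ and $P|p_j=1|c\cdot a_{sum}+\tilde Y$ each admit an EPTAS.
\end{corollary}

Each of our schemes combines an algorithm for few machines with the following result, which we prove in Section~\ref{sec:many}.

\begin{theorem}\label{thm:many}
For $P|n_i\leq N|X_w$ with arbitrary due dates, a schedule of value at least $(1-15m^{-1/17})\OPT$ can be found in polynomial time.
\end{theorem}

The difficulty in Theorem~\ref{thm:many} is the capacity. Independent rounding of the configuration LP gives each job a time interval, but it destroys the information on which intervals can share a machine. We cut the configurations into segments with few jobs each, and treat segments with similar time windows together. For one kind of segment we do not try to balance the number of jobs per machine, and only impose a generous upper bound. The pieces obtained for the same time window are interchangeable, so they can be distributed in such a way that their imbalances nearly cancel on most machines.

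\section{Sequences on a single machine}\label{sec:single}

Fix a numbering of the jobs. A sequence of jobs is {\em nearly sorted\/} if each of its jobs is followed, anywhere later in the sequence, by at most one job of smaller index. The next lemma is a form of the deferred job property of \citet{hpw}.

\begin{lemma}\label{lem:order}
Let some jobs, numbered in non-decreasing due date order, be processed consecutively on one machine from time $t_0$, so that each starts before its due date. Then they can be rearranged into a nearly sorted sequence starting at $t_0$ without decreasing the early work of any job.
\end{lemma}
\begin{proof}
Let $t_j$ be the given starting times, and let $\bar d_j:=\max\{d_j,t_j+p_j\}$. Sort the jobs by $\bar d_j$, breaking ties by index. Job $j$ and all its new predecessors were completed by $\bar d_j$ in the given schedule, so $j$ is completed by $\bar d_j$ in the new one. Thus $j$ is either entirely early or not later than before.

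Suppose that $l$ is now followed by a job $j<l$. Then $\bar d_j>\bar d_l\geq d_l\geq d_j$, and hence $t_j<d_j\leq\bar d_l<t_j+p_j$. So $j$ was in process at time $\bar d_l$ in the given schedule. For a given $l$ there is at most one such job.
\end{proof}

Nearly sorted sequences can be built by the following {\em scan}. Each machine has a buffer for one job. The jobs are examined in index order, and each is either skipped or given to a machine. If the buffer of that machine is empty, the job enters it. Otherwise, either the new job or the buffered one is appended to the sequence of the machine, and the other occupies the buffer. At the end the buffered jobs are appended.

The first job of a nearly sorted sequence has one of its two smallest indices, and the rest of the sequence is again nearly sorted. By induction, the scan can produce any $m$ disjoint nearly sorted sequences.

A {\em configuration\/} $C$ is a sequence of at most $N$ distinct jobs, processed from time $0$ without idle time. We write $v(C)$ for its value. The next lemma follows from the scan by profit scaling, and is proved in the Appendix.

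\begin{lemma}\label{lem:price}
Given rational numbers $y_j\geq0$ and $\lambda>0$, a configuration maximizing $v(C)-\sum_{j\in C}y_j$ up to an additive error $\lambda$ can be found in time polynomial in the size of the data and in $V/\lambda$.
\end{lemma}

We will also need to compensate for a small delay of all the jobs on a machine.

\begin{lemma}\label{lem:repair}
Let jobs of weight at most $\omega$ be scheduled on one machine with starting times $t_j$, and let $\Delta,\sigma\geq0$. In polynomial time we can delete some jobs so that, after moving each remaining job earlier by the total length of the deleted jobs preceding it, the value is at least
\[
\sum_jw_jX_j(t_j-\Delta)-\omega(\Delta+\sigma)-\Delta\sum_{j:\,p_j>\sigma}w_j .
\]
\end{lemma}
\begin{proof}
Delete the jobs with $p_j\leq\sigma$ one by one, from the beginning of the schedule, until the deleted length is at least $\Delta$ or no such job is left. The deleted length is at most $\Delta+\sigma$, so these jobs contribute at most $\omega(\Delta+\sigma)$ to the first sum. Every remaining job with $p_j\leq\sigma$ now starts by $t_j-\Delta$. Every job with $p_j>\sigma$ starts by $t_j$, and $X_j(t_j)\geq X_j(t_j-\Delta)-\Delta$.
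\end{proof}

\section{An algorithm for $P|n_i\leq N|X_w$ with many machines}\label{sec:many}

This section contains the proof of Theorem~\ref{thm:many}. We may assume $m\geq15^{17}$, since otherwise there is nothing to prove. Let $\gamma:=1/\lfloor m^{1/17}\rfloor$. Then
\[
\gamma\leq1/15,\qquad m\geq\gamma^{-17},\qquad 14\gamma\leq15m^{-1/17}.
\]
The configuration LP is
\begin{equation}\label{eq:LP}
\max\Big\{v(x):=\sum_Cv(C)x_C\ \Big|\ \sum_Cx_C\leq m,\ \ \sum_{C\ni j}x_C\leq1\ \ \forall j,\ \ x\geq0\Big\}.
\end{equation}

\begin{prop}\label{prop:LP}
A feasible solution $x$ of (\ref{eq:LP}) with $v(x)\geq(1-2\gamma)\OPT$ can be found in polynomial time.
\end{prop}

The proof is in the Appendix. From now on we consider only the configurations with $x_C>0$, and we call $x_C$ the {\em mass\/} of $C$. By adding the empty configuration, we make the total mass exactly $m$.

Let $\ell:=\lceil\gamma^4N\rceil$, $R:=\lceil N/\ell\rceil\leq\gamma^{-4}$ and $G:=\gamma^{-5}$. If $\ell=1$, then $R=N$. If $\ell\geq2$, then
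\begin{equation}\label{eq:ell}
\ell\leq2\gamma^4N\quad\text{and}\quad R\ell\leq N+\ell-1\leq(1+\gamma^4)N.
\end{equation}
For $r=1,\dots,R$, {\em segment\/} $r$ of a configuration consists of its jobs in positions $(r-1)\ell+1,\dots,r\ell$, and it may be empty. Let $e_r(C)$ be the total processing time of the first $r$ segments of $C$, with $e_0(C):=0$.

We apply the linear grouping of \citet{fl} to these times. For each $r=0,\dots,R$, sort the configurations by $e_r$, and cut the list into $G$ consecutive {\em $r$-groups\/} of mass $m/G$ each. A configuration lying on a border is replaced by copies that share its mass, and copies count as different configurations. This creates at most $(R+1)G$ additional configurations. Let $\tau_{r,0}:=0$, and let $\tau_{r,g}$ be the largest value of $e_r$ in the $g$th $r$-group. In this group $\tau_{r,g-1}\leq e_r(C)\leq\tau_{r,g}$.

If $C$ is in the $g$th $(r-1)$-group and in the $h$th $r$-group, then its segment $r$ has {\em type\/} $\theta=(r,g,h)$. This segment is processed within $[\tau_{r-1,g-1},\tau_{r,h}]$, which we call the {\em window\/} of $\theta$. Let $\mu_\theta$ be the total mass of the configurations with a segment of type $\theta$. Types with $\mu_\theta=0$ are ignored. For all $r$, $g$ and $h$,
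\begin{equation}\label{eq:marg}
\sum_{h'}\mu_{(r,g,h')}=\sum_{g'}\mu_{(r,g',h)}=m/G .
\end{equation}
We define the integers
\[
D_\theta:=\lceil(1+\gamma)\mu_\theta\rceil+\gamma^{-2},\qquad s_\theta:=\lceil(1+2\gamma)D_\theta\rceil,
\]
and we create $s_\theta$ {\em slots\/} of type $\theta$, each with the window of $\theta$.

An {\em occurrence\/} is a pair $o=(j,C)$ with $j\in C$. If $j$ starts at time $t$ in $C$, then $o$ has the interval $[t,t+p_j)$, the profit $\pi_o:=w_jX_j(t)$, and the type of the segment of $C$ containing $j$. A {\em chain\/} is a possibly empty set of occurrences of one type with pairwise disjoint intervals.

\medskip
\noindent\textbf{Algorithm A}
\begin{enumerate}
\item Compute $x$, the types and the slots.
\item Select at most one occurrence of each job (Lemma~\ref{lem:select}).
\item Partition the selected occurrences into chains (Lemma~\ref{lem:chains}).
\item Arrange the slots in lines (Lemma~\ref{lem:lines}).
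\item Put the chains into the slots, and turn the lines into machines (Lemma~\ref{lem:balance}).
\item Output the $m$ machines of largest value.
\end{enumerate}

\begin{lemma}\label{lem:select}
In polynomial time we can select occurrences of total profit at least $(1-\gamma)v(x)$, at most one for each job, with the following properties. For each type $\theta$, at most $\ell D_\theta$ selected occurrences have type $\theta$, and each time point lies in at most $D_\theta$ of their intervals.
\end{lemma}
\begin{proof}
Let each job $j$ independently draw the occurrence $(j,C)$ with probability $x_C$, and no occurrence with the remaining probability. Let $\xi_o$ be the indicator that $o$ is drawn, so $\E\sum_o\pi_o\xi_o=v(x)$.

Consider an occurrence $o$ of job $j$ with type $\theta$. Let $Z'_o$ be the number of jobs other than $j$ that draw an occurrence of type $\theta$. Let $Z_o$ be the number of those among them whose interval contains the starting time of $o$. Both variables are sums of independent indicators, and both are independent of $\xi_o$. A segment has at most $\ell$ jobs, and at most one of them is in process at any time. Therefore
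\[
\mathrm{Var}\,Z_o\leq\E Z_o\leq\mu_\theta,\qquad \mathrm{Var}\,Z'_o\leq\E Z'_o\leq\ell\mu_\theta .
\]
Let $\alpha_o:=\gamma\mu_\theta+\gamma^{-2}$, so that $\alpha_o^2\geq4\mu_\theta/\gamma$. Define
\[
\Phi:=\sum_o\pi_o\xi_o\left(1-\frac{(Z_o-\E Z_o)^2}{\alpha_o^2}-\frac{(Z'_o-\E Z'_o)^2}{\ell^2\alpha_o^2}\right).
\]
Then $\E\Phi\geq(1-\gamma/2)v(x)$. Since $\Phi$ is a polynomial of degree three in the indicators, its conditional expectations can be computed in polynomial time. Fixing the draws one job at a time, we find an outcome with $\Phi\geq\E\Phi$.

Select the drawn occurrences $o$ with $Z_o<D_\theta$ and $Z'_o<\ell D_\theta$. The factor in parentheses is always at most $1$. For a drawn occurrence that is not selected it is at most $0$, because $D_\theta\geq\mu_\theta+\alpha_o$. So the selected profit is at least $\Phi$.

If some $o$ of type $\theta$ is selected, then only $Z'_o+1\leq\ell D_\theta$ occurrences of this type were drawn. Among the selected occurrences of type $\theta$ that contain a given time point, let $o$ start last. All of them contain the starting time of $o$, so their number is at most $Z_o+1\leq D_\theta$.
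\end{proof}

Let $\kappa:=1$ if $\ell=1$, and $\kappa:=\ell/\gamma$ otherwise.

\begin{lemma}\label{lem:chains}
The selected occurrences of type $\theta$ can be partitioned into $s_\theta$ chains with at most $\kappa$ members each.
\end{lemma}
\begin{proof}
If $\ell=1$, there are at most $D_\theta$ occurrences, and each forms its own chain. Otherwise, greedy coloring of the intervals in the order of their starting times gives $D_\theta$ chains. Cut each of them into parts of size $\kappa$ and at most one smaller part. This gives at most $D_\theta+\ell D_\theta/\kappa=(1+\gamma)D_\theta\leq s_\theta$ chains. In both cases we add empty chains as needed.
\end{proof}

A {\em line\/} is a sequence of slots whose types have consecutive values of $r$, such that the window of each slot begins where the window of the previous one ends.

\begin{lemma}\label{lem:lines}
The slots can be partitioned into $m_1\leq(1+7\gamma)m$ lines.
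\end{lemma}
\begin{proof}
Let $\rho:=(1+\gamma)(1+2\gamma)$ and $B:=2\gamma^{-2}$, so that $\rho\mu_\theta\leq s_\theta\leq\rho\mu_\theta+B$. By (\ref{eq:marg}), the number of slots with a type of the form $(r,g,*)$ is between $\rho m/G$ and $\rho m/G+GB$. The same holds for the form $(r,*,h)$.

For all $r<R$ and $h<G$, match as many slots of the form $(r,*,h)$ as possible to distinct successors of the form $(r+1,h+1,*)$. In a matched pair, the first window ends at $\tau_{r,h}$ and the second begins there. Hence the maximal paths formed by the matched pairs, including single unmatched slots, are lines.

It remains to count the slots without a predecessor. For $r=1$ there are at most $\rho m+G^2B$ of them. For each $r\geq2$, there are at most $\rho m/G+GB$ with $g=1$, and at most $GB$ for every other $g$. Thus
\[
m_1\leq\rho m(1+R/G)+RG^2B\leq\rho(1+\gamma)m+2\gamma^{-16}\leq(1+5\gamma)m+2\gamma m.\qedhere
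\]
\end{proof}

\begin{lemma}\label{lem:balance}
In polynomial time we can schedule all the selected occurrences in their own intervals on at most $(1+2\gamma)m_1$ machines, with at most $N$ jobs on each.
\end{lemma}
\begin{proof}
For each type we choose a bijection between its chains and its slots. Whatever the bijections are, the intervals placed in one line are pairwise disjoint. If $\ell=1$, each line receives at most $R=N$ jobs, and we are done.

Suppose $\ell\geq2$. The average size $\bar s_\theta$ of a chain of type $\theta$ is at most $\ell D_\theta/s_\theta\leq\ell/(1+2\gamma)$. Let $\bar n_i$ be the sum of these averages over the slots of line $i$. By (\ref{eq:ell}),
\[
\bar n_i\leq\frac{R\ell}{1+2\gamma}\leq\frac{1+\gamma^4}{1+2\gamma}\,N\leq(1-\gamma)N .
\]
Each line $i$ has an {\em excess\/} $E_i$, initially $0$. Placing a chain $F$ of type $\theta$ in the line adds $|F|-\bar s_\theta$ to $E_i$. We treat the types one after the other, and always choose a bijection that minimizes the resulting $\sum_iE_i^2$. This is an assignment problem, because the slots of one type lie in distinct lines.

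Under a uniformly random bijection, the change of each $E_i$ has mean zero. So the expected increase of $\sum_iE_i^2$ is
\[
\sum_F(|F|-\bar s_\theta)^2\leq\sum_F|F|^2\leq\kappa s_\theta\bar s_\theta ,
\]
where $F$ runs over the chains of type $\theta$. The best bijection does at least as well. Since $\kappa\leq2\gamma^3N$ by (\ref{eq:ell}), at the end we have
\[
\sum_iE_i^2\leq\kappa\sum_\theta s_\theta\bar s_\theta=\kappa\sum_i\bar n_i\leq2\gamma^3N^2m_1 .
\]

Line $i$ now has $\bar n_i+E_i$ jobs. Split them among $1+z_i$ machines of capacity $N$, with the integer $z_i\geq0$ as small as possible. If $z_i\geq1$, then the line has more than $z_iN$ jobs, so $E_i>(z_i-1+\gamma)N\geq z_i\gamma N$. Therefore
\[
\sum_iz_i\leq\sum_iz_i^2\leq\sum_i\frac{E_i^2}{\gamma^2N^2}\leq2\gamma m_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Since $\gamma^{-17}\leq m<n$, there are polynomially many configurations, types and slots, and Algorithm~A runs in polynomial time. After Step~5 we have a partial schedule of value at least $(1-\gamma)(1-2\gamma)\OPT$ on at most $(1+2\gamma)(1+7\gamma)m\leq(1+11\gamma)m$ machines. The best $m$ of them carry at least a $1-11\gamma$ fraction of this value. So the output has value at least $(1-14\gamma)\OPT\geq(1-15m^{-1/17})\OPT$.
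\end{proof}

\section{An EPTAS for $P|n_i\leq N|X$}\label{sec:eptas}

By Theorem~\ref{thm:many}, it remains to handle the instances in which $m$ is bounded by a polynomial in $1/\varepsilon$.

\subsection{Family of algorithms for few machines}

For use in Section~\ref{sec:weights}, we allow bounded weights and unequal capacities in this subsection. Here $\OPT$ is the maximum value of a partial schedule.

\begin{theorem}\label{thm:few}
Suppose that machine $i$ has capacity $N_i\geq0$, and that the weights are rational numbers in $[1,W]$. Then a partial schedule of value at least $(1-\varepsilon)\OPT$ can be found in $2^{(mW/\varepsilon)^{O(1)}}|I|^{O(1)}$ time.
\end{theorem}

We may assume $\max_iN_i\geq1$. Let $X^{(1)}$ be the maximum {\em unweighted\/} early work on a single machine of capacity $\max_iN_i$. Then $\max_jq_j\leq X^{(1)}\leq\OPT$. Apply Lemma~\ref{lem:price} with unit weights, $y=0$ and $\lambda=\max_jq_j/2$, and let $U$ be twice the value found. Then
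\[
X^{(1)}\leq U\leq2\,\OPT .
\]
Let $\delta:=1/\lceil86mW/\varepsilon\rceil$ and $\Delta:=10\delta^2U$. A job is {\em huge\/} if $p_j>U$, {\em small\/} if $p_j\leq\delta^4U$, and {\em big\/} otherwise. Since $q_j\leq U$, every huge job has $d_j\leq U$. Fix an optimal partial schedule $S^*$ without idle time, in which every job starts before its due date. Its starting times are denoted by $t_j^*$.

\begin{prop}\label{prop:load}
Each machine of $S^*$ has at most one huge job, and its other jobs have total length at most $3U$. In particular, it has at most $3/\delta^4$ big jobs.
\end{prop}
\begin{proof}
A second huge job would start after $U$, and so after its due date. Suppose that the other jobs have total length more than $3U$. Delete them one by one from the beginning until the deleted length is at least $U$. It is then less than $2U$. After closing the idle times, each remaining big or small job starts at least $U\geq p_j$ earlier than before, so it is entirely early. These jobs have total length more than $U\geq X^{(1)}$, a contradiction.
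\end{proof}

We use the standard device of keeping only a few jobs from each class of similar jobs. Two big jobs are in the same {\em class\/} if they agree in $\lceil w_j/\delta\rceil$ and in $\lceil p_j/(\delta^6U)\rceil$. Two huge jobs are in the same class if they agree in $\lceil w_j/\delta\rceil$ and in $\lceil d_j/(\delta^2U)\rceil$. The {\em candidates\/} are the $3m/\delta^4$ jobs with the latest due dates in each big class, and the $m$ shortest jobs in each huge class. If a class has fewer jobs, all of them are candidates. As $m,W\leq1/\delta$, there are $\delta^{-O(1)}$ candidates.

A {\em layout\/} gives each machine a sequence of candidates and {\em gaps\/}, where a gap is a period reserved for small jobs, and its length is a non-negative integer multiple of $\delta^4U$. No candidate may be used twice. On machine $i$ we require that
\begin{itemize}
\item the number $b_i$ of candidates is at most $N_i$, and at most one of them is huge;
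\item there are at most $4/\delta^2$ gaps;
\item the big jobs and the gaps have total length at most $4U$.
\end{itemize}
Each sequence has $O(\delta^{-4})$ members, so the layouts can be enumerated in $\delta^{-O(\delta^{-5})}$ steps. Processing the sequences from time $0$ determines a starting time $t_j$ for each candidate used, and an end time $e_\Gamma$ for each gap $\Gamma$.

We assign the small jobs by a linear program, as \citet{gk} do. In it $j$ ranges over the small jobs, $|\Gamma|$ is the length of $\Gamma$, and $x_{j0}=1$ means that $j$ is left out.
\begin{equation}\label{eq:small}
\begin{aligned}
\max\ &\sum_{j,\Gamma}w_jX_j(e_\Gamma-\Delta)\,x_{j\Gamma}\\
\text{s.t. }&\sum_jp_jx_{j\Gamma}\leq|\Gamma|&&\text{for each gap }\Gamma,\\
&\sum_{\Gamma\text{ on machine }i}\ \sum_jx_{j\Gamma}\leq N_i-b_i&&\text{for }i=1,\dots,m,\\
&x_{j0}+\sum_\Gamma x_{j\Gamma}=1&&\text{for each small job }j,\\
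&x\geq0.
\end{aligned}
\end{equation}
The {\em score\/} of a layout is the optimum of (\ref{eq:small}) plus the sum of $w_jX_j(t_j-\Delta)$ over the candidates used.

\medskip
\noindent\textbf{Algorithm B}
\begin{enumerate}
\item For each layout, perform Steps 2--4.
\item Find an optimal basic solution $x$ of (\ref{eq:small}).
\item Start each candidate $j$ of the layout at $t_j$. In each gap $\Gamma$, schedule the small jobs with $x_{j\Gamma}=1$.
\item Apply Lemma~\ref{lem:repair} on each machine, with $\Delta$ as above and $\sigma=\delta U$.
\item Output the best partial schedule found.
\end{enumerate}

\begin{lemma}\label{lem:layout}
Some layout has score at least $\OPT-mWU(\delta+3\delta^2)$.
\end{lemma}
\begin{proof}
We transform $S^*$. On each machine the huge job, if there is one, separates the other jobs into two parts. Cut each part into consecutive {\em blocks\/}, ending a block as soon as its small jobs have total length at least $\delta^2U$. By Proposition~\ref{prop:load}, a machine has at most $3/\delta^2+2\leq4/\delta^2$ blocks. Replace the small jobs of each block by one gap at the front of the block. The length of the gap is their total length rounded up to a multiple of $\delta^4U$, so it is at most $2\delta^2U$.

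Next, replace each big or huge job $j$ that is not a candidate by an unused candidate $j'$ of its class. There are enough candidates by Proposition~\ref{prop:load}. If $j$ is a candidate, let $j':=j$.

Rounding lengthens a gap by at most $\delta^4U$. Replacement lengthens a big job by at most $\delta^6U$, and it does not lengthen a huge job. On one machine these increases sum to at most $4\delta^2U+3\delta^2U=7\delta^2U\leq U$. So we have obtained a layout. Adding at most $2\delta^2U$ for the gap of the job's own block, we see that
\[
t_{j'}\leq t_j^*+9\delta^2U\quad\text{and}\quad e_\Gamma\leq t_l^*+9\delta^2U
\]
for every big or huge job $j$ of $S^*$, and for every small job $l$ of $S^*$ with the gap $\Gamma$ of its block.

Assigning each small job of $S^*$ to the gap of its block is feasible for (\ref{eq:small}), and each such job contributes at least as much as in $S^*$. If $j$ is huge, then $d_{j'}\geq d_j-\delta^2U$ and $p_{j'}>U\geq d_j$, so $X_{j'}(t_{j'}-\Delta)\geq X_j(t_j^*)$. If $j$ is big, then $d_{j'}\geq d_j$ and $p_{j'}\geq p_j-\delta^6U$, so $X_{j'}(t_{j'}-\Delta)\geq X_j(t_j^*)-\delta^6U$. The last term costs at most $3\delta^2UW$ per machine. Finally, $w_{j'}\geq w_j-\delta$, and the unweighted early work of a machine is at most $U$. So the change of weights costs at most $\delta U$ per machine.
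\end{proof}

\begin{lemma}\label{lem:score}
For every layout, Steps 2--4 produce a feasible partial schedule whose value is at least the score minus $mWU(41\delta+25\delta^2)$.
\end{lemma}
\begin{proof}
Feasibility follows from the constraints of (\ref{eq:small}). We count the fractional jobs as in \citet{lst}. Apart from one equation per small job and non-negativity, (\ref{eq:small}) has at most $4m/\delta^2+m\leq5m/\delta^2$ constraints. Thus the number of positive variables in a basic solution exceeds the number of small jobs by at most $5m/\delta^2$. Every small job has a positive variable, and a job with no variable equal to $1$ has at least two. So there are at most $5m/\delta^2$ such jobs, and together they contribute at most $5mW\delta^2U$ to the score.

A job scheduled in $\Gamma$ starts before $e_\Gamma$. Hence, after Step~3, the sum $\sum_jw_jX_j(t_j-\Delta)$ over the scheduled jobs is at least the score minus $5mW\delta^2U$. Each machine has at most $4/\delta+1$ jobs longer than $\sigma$. By Lemma~\ref{lem:repair}, the final value falls short of this sum by at most
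\[
W\big(\Delta+\delta U+(4/\delta+1)\Delta\big)=WU(41\delta+20\delta^2)
\]
per machine.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
By Lemmas~\ref{lem:layout} and~\ref{lem:score}, the error of Algorithm~B is at most
\[
mWU(42\delta+28\delta^2)\leq43mW\delta U\leq86mW\delta\cdot\OPT\leq\varepsilon\,\OPT .
\]
The algorithm spends polynomial time on each of the $\delta^{-O(\delta^{-5})}$ layouts.
\end{proof}

\subsection{The combined method}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m\geq(15/\varepsilon)^{17}$, run Algorithm~A. Otherwise run Algorithm~B with $W=1$ and $N_i=N$ for all $i$. By Theorems~\ref{thm:many} and~\ref{thm:few}, the result has value at least $(1-\varepsilon)\OPT$. In the second case $m/\varepsilon=O(\varepsilon^{-18})$, which gives the stated running time.
\end{proof}

\section{Approximation schemes for $P|n_i\leq N|X_w$}\label{sec:weights}

With unbounded weights, jobs of very different lengths can be equally valuable, so a single unit of length $U$ no longer suffices. We separate the scales by the shifting technique of \citet{hm}.

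Let $k,K\geq2$ be integers, and give each job a positive integer {\em key\/} $\phi_j$. For an offset $r\in\{0,\dots,k-1\}$, discard the jobs with $\lfloor\log_K\phi_j\rfloor\equiv r\pmod k$. The {\em level\/} of a remaining job is $\lfloor(\lfloor\log_K\phi_j\rfloor-r)/k\rfloor$. Then
\begin{equation}\label{eq:levels}
\begin{aligned}
\phi_j&<K^{k-1}\phi_l&&\text{if $j$ and $l$ have the same level,}\\
K\phi_j&<\phi_l&&\text{if $j$ has a lower level than $l$.}
\end{aligned}
\end{equation}
Each job is discarded for exactly one offset. So for some offset the remaining jobs have a partial schedule of value at least $(1-1/k)\OPT$. Both algorithms below try every offset and return the best result, and we analyse them for such a good offset.

\subsection{Family of algorithms for a fixed number of machines}\label{sec:dp}

Here $\phi_j:=q_j$ and $K:=kn^2$. Number the remaining jobs by level, and within a level by due date. Let $u_j$ be the smallest key in the level of $j$, divided by $K$. The {\em grid\/} of job $j$ is
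\[
\mathcal T_j:=\big\{b+zu_j\ \big|\ b\in\{0,p_1,\dots,p_n\},\ z=0,1,\dots,n(K^k+1)\big\}.
\]
A partial schedule is {\em regular\/} if the sequence on each machine is nearly sorted, and each job starts at the first point of its grid at which the preceding jobs of its machine are complete.

\begin{lemma}\label{lem:regular}
There is a regular partial schedule of value at least $(1-3/k)\OPT$.
\end{lemma}
\begin{proof}
Take a partial schedule of the remaining jobs with value at least $(1-1/k)\OPT$, without idle time, in which every job starts before its due date. Sort the jobs of each machine by increasing level, keeping their order within each level. If $j$ overtakes $l$, then $j$ used to start after the completion of $l$, so $d_j>p_l\geq q_l>Kq_j$. Hence $p_j=q_j<q_l/K$. Thus each job $l$ is delayed by at most $nq_l/K$, and the total loss is at most $n^2V/K\leq\OPT/k$.

Delete the jobs that no longer start before their due dates, close the idle times, and apply Lemma~\ref{lem:order} to each level on each machine. The sequences are now nearly sorted, and each job $j$ starts at a time $t_j<d_j$. We claim that
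\begin{equation}\label{eq:near}
b\leq t_j\leq b+nK^ku_j\quad\text{for some }b\in\{0,p_1,\dots,p_n\}.
\end{equation}
By (\ref{eq:levels}), each predecessor $l$ of $j$ has $q_l<K^ku_j$. If all of them have $p_l=q_l$, take $b=0$. Otherwise let $l$ be the last predecessor with $p_l>d_l$. It starts before $d_l=q_l$, and the length of every job between $l$ and $j$ equals its key. So (\ref{eq:near}) holds with $b=p_l$.

Now move the jobs of each machine, in order, to the grid points prescribed by regularity. We show by induction that if $j$ is the $a$th job of its machine, then it starts in $[t_j,t_j+au_j]$. The numbers $u_j$ are non-decreasing along the sequence, so the machine becomes free for $j$ at a time in $[t_j,t_j+(a-1)u_j]$. By (\ref{eq:near}), $\mathcal T_j$ has a point at most $u_j$ after this time, which completes the induction. Since $u_j\leq q_j/K$, the loss is again at most $n^2V/K\leq\OPT/k$.
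\end{proof}

\begin{prop}\label{prop:dp}
A best regular partial schedule can be found in $(kn)^{O(km)}|I|^{O(1)}$ time.
\end{prop}
\begin{proof}
We run the scan of Section~\ref{sec:single} as a dynamic program. A state consists of the number of jobs examined and, for each machine, the buffered job, the number of jobs received (at most $N$), and the completion time of the last appended job. An appended job starts at the first available point of its grid, and the step is forbidden if there is no such point. The possible continuations and their values depend only on the state, so for each state we keep one run of maximum value. A completion time is $0$ or belongs to some $p_j+\mathcal T_j$, which gives $O(n^3K^k)$ possibilities. Hence there are $(kn)^{O(km)}$ states.
\end{proof}

\subsection{Family of algorithms for the case $p_j\leq d_j$}

Here $\phi_j:=w_j$ and $K:=k^2$. We schedule the levels separately and concatenate the results, as \citet{sw} do for the total weighted completion time. A {\em plan\/} consists of one partial schedule for each non-empty level, each starting at time $0$ and without idle time. Its value is the sum of their values. Its {\em count\/} on a machine is the total number of jobs that these schedules put on that machine. Splitting a partial schedule by levels shows that there is a plan $\mathcal P^*$ with counts at most $N$ and value at least $(1-1/k)\OPT$.

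\begin{lemma}\label{lem:plan}
A plan with counts at most $(1+1/k)N$ and value at least $(1-2/k)\OPT$ can be found in $f(m,k)|I|^{O(1)}$ time, for a computable function $f$.
\end{lemma}
\begin{proof}
Put the non-empty levels at the leaves of a binary tree in which every path from the root has at most $H:=\lceil\log_2n\rceil+1$ nodes. Let $\beta:=1+1/(2kH)$, so that $\beta^H\leq1+1/k$. Let $\mathcal N$ consist of $0$ and those powers $1,\beta,\beta^2,\dots$ that are at most $(1+1/k)N$.

For each node and each $\nu\in\mathcal N^m$, we store a plan for the levels below the node, with count at most $\nu_i$ on machine $i$. At a leaf we scale the weights into $[1,K^{k-1}]$, and apply Theorem~\ref{thm:few} with accuracy $1/k$ and capacities $\lfloor\nu_i\rfloor$. At an inner node we take the best union of two plans stored at its children for vectors $\nu'$ and $\nu''$ with $\nu'+\nu''\leq\nu$. We output the best plan stored at the root.

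For the analysis we attach a vector to each node. At a leaf, round the counts of the corresponding schedule of $\mathcal P^*$ up to $\mathcal N$. At an inner node, round up the sum of the vectors of its children. Every number rounded is $0$ or at least $1$, so a rounding increases it by a factor of at most $\beta$. No entry exceeds $\beta^HN$, and thus all the vectors exist in $\mathcal N^m$. By induction, the plan stored for the vector of a node has at least $1-1/k$ times the value that $\mathcal P^*$ has on the levels below the node.

Finally, $|\mathcal N|=O(kH^2)$, and an inner node examines at most $|\mathcal N|^{3m}$ triples of vectors. Since $(\ln n)^a\leq a^an$ for every positive integer $a$, this number is at most $(km)^{O(m)}n$.
\end{proof}

\begin{lemma}\label{lem:merge}
Suppose $p_j\leq d_j$ for all $j$, and $k\geq21$. A plan of value $A$ with counts at most $(1+1/k)N$ can be turned in polynomial time into a feasible partial schedule of value at least $(1-21/k)A$.
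\end{lemma}
\begin{proof}
Fix a machine, and let $C_1,C_2,\dots$ be its sequences in the plan, in decreasing order of level. We first ensure that
\begin{equation}\label{eq:dense}
\sum_{j\in C_g}w_jp_j\leq4v(C_g)\quad\text{for all }g.
\end{equation}
Delete from $C_g$ the jobs that do not start before their due dates. If (\ref{eq:dense}) fails, distribute the jobs of $C_g$ in their order between two initially empty sequences, always choosing the one of smaller total length. Each job then starts before $d_j/2$, so its early work is at least $\min\{p_j,d_j/2\}\geq p_j/2$. Therefore both new sequences satisfy (\ref{eq:dense}), and the better one has value at least $\frac14\sum_{j\in C_g}w_jp_j>v(C_g)$. We replace $C_g$ by it.

Concatenate the sequences. Let $\Delta_g$ be the time at which $C_g$ begins, and let $\omega_g$ be the largest weight in its level. Apply Lemma~\ref{lem:repair} to each $C_g$ separately, with $\Delta=\Delta_g$ and $\sigma=k\Delta_g$. Its remaining jobs stay in the period that $C_g$ occupied. Their value is less than $v(C_g)$ by at most
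\[
(k+1)\omega_g\Delta_g+\frac1k\sum_{j\in C_g}w_jp_j\leq2k\,\omega_g\Delta_g+\frac4k\,v(C_g).
\]
For $j\in C_h$, (\ref{eq:levels}) gives $\sum_{g>h}\omega_g\leq w_j(K^{-1}+K^{-2}+\cdots)\leq2w_j/K$. Using (\ref{eq:dense}) again,
\[
\sum_g\omega_g\Delta_g=\sum_h\sum_{j\in C_h}p_j\sum_{g>h}\omega_g\leq\frac8{k^2}\sum_hv(C_h).
\]
So the loss on the machine is at most $(20/k)\sum_hv(C_h)$. If the machine has more than $N$ jobs, keep the $N$ jobs with the largest weighted early work. This retains at least a $1-1/k$ fraction of its value.
\end{proof}

\subsection{The combined method}

\begin{proof}[Proof of Theorem~\ref{thm:wptas}]
If $m\geq(15/\varepsilon)^{17}$, run Algorithm~A. Otherwise let $k:=\lceil3/\varepsilon\rceil$, and compute a best regular partial schedule for each offset. By Lemma~\ref{lem:regular}, one of them has value at least $(1-\varepsilon)\OPT$. By Proposition~\ref{prop:dp}, the running time is $(n/\varepsilon)^{O(\varepsilon^{-18})}|I|^{O(1)}$.
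\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weptas}]
If $m\geq(15/\varepsilon)^{17}$, run Algorithm~A. Otherwise let $k:=\lceil23/\varepsilon\rceil$, and apply Lemmas~\ref{lem:plan} and~\ref{lem:merge} for each offset. The best result has value at least $(1-23/k)\OPT\geq(1-\varepsilon)\OPT$. Both $m$ and $k$ are bounded in terms of $\varepsilon$, so the scheme is efficient.
\end{proof}

\section{Final remark}

For arbitrary weights together with jobs longer than their due dates we have obtained only a PTAS, and we do not know whether an EPTAS exists. By Theorem~\ref{thm:many}, it would suffice to find a scheme with running time $f(m,\varepsilon)|I|^{O(1)}$. We have also made no attempt to optimize the exponents. They are far too large for practical use, and for $P|d_j=d|X$ without capacities the schemes of \citet{jkv} remain much faster. How far can the exponent $1/17$ in Theorem~\ref{thm:many} be raised?

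\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Number the jobs in non-decreasing due date order. Deleting the jobs with $w_jX_j(t_j)\leq y_j$ from a configuration does not decrease the objective. So there is an optimal configuration $C^*$ in which $w_jX_j(t_j)>y_j$ for all jobs. By Lemma~\ref{lem:order} we may assume that $C^*$ is nearly sorted.

Run the scan for one machine. Appending job $j$ at time $t$ earns the {\em gain\/} $\lfloor n(w_jX_j(t)-y_j)/\lambda\rfloor$, and is allowed only if this is non-negative. A state consists of the number of jobs examined, the buffered job, the number of jobs received (at most $N$), and the total gain. The total gain is an integer between $0$ and $n^2V/\lambda$, so the number of states is polynomial. For each state we keep a run with the smallest total length of appended jobs.

Gains are non-increasing in $t$. By induction, after each step of the run that produces $C^*$, some stored run agrees with it in the first three components, has no smaller gain, and has no larger length. Hence, after the buffered jobs are appended, the best configuration found has at least the gain of $C^*$. Rounding down loses less than $\lambda/n$ of the objective per job, and so less than $\lambda$ in total.
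\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:LP}]
We use approximate separation in the dual, following \citet{kk}. For $a=0,1,\dots,n/\gamma$, consider the system
\[
y,z\geq0,\qquad mz+\sum_jy_j\leq a\gamma V,\qquad z+\sum_{j\in C}y_j\geq v(C)\quad\text{for all }C .
\]
Given a separation oracle, the ellipsoid method decides the feasibility of a system of rational inequalities in time polynomial in the dimension and in the encoding length of a single inequality \citep{gls}. At a query point $(y,z)$ we first check non-negativity and the second inequality. If they hold, we apply Lemma~\ref{lem:price} with $\lambda=\gamma V/m$. If the inequality of the configuration found is violated, we return it. Otherwise we stop and call $a$ {\em accepted}.

If $a$ is accepted, then $(y,z+\lambda)$ is feasible for the dual of (\ref{eq:LP}), so $\OPT\leq(a+1)\gamma V$. If $a$ is not accepted, then all our answers are correct for the subsystem that contains only the polynomially many configurations returned, so this subsystem is infeasible. By duality, (\ref{eq:LP}) restricted to these configurations has a solution of value more than $a\gamma V$, and we can compute one in polynomial time.

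The number $a=0$ is not accepted, because $\OPT\geq V>\gamma V$. The number $a=n/\gamma$ is accepted, because the value of (\ref{eq:LP}) is at most $nV$. So for some $a$ that is not accepted, $a+1$ is accepted. The solution obtained for this $a$ has value more than $a\gamma V\geq\OPT-2\gamma V\geq(1-2\gamma)\OPT$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1998)]{alon}
Alon, N., Azar, Y., Woeginger, G.~J., and Yadid, T. (1998). Approximation schemes for scheduling on parallel machines. {\em Journal of Scheduling}, 1, 55--66.

\bibitem[B{\l}a\.zewicz(1984)]{blazewicz}
B{\l}a\.zewicz, J. (1984). Scheduling preemptible tasks on parallel processors with information loss. {\em Technique et Science Informatiques}, 3, 415--420.

\bibitem[Chen et~al.(2020)]{chen20}
Chen, X., Liang, Y., Sterna, M., Wang, W., and B{\l}a\.zewicz, J. (2020). Fully polynomial time approximation scheme to maximize early work on parallel machines with common due date. {\em European Journal of Operational Research}, 284, 67--74.

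\bibitem[Chen et~al.(2016)]{chen16}
Chen, X., Sterna, M., Han, X., and B{\l}a\.zewicz, J. (2016). Scheduling on parallel identical machines with late work criterion: Offline and online cases. {\em Journal of Scheduling}, 19, 729--736.

\bibitem[Choi et~al.(2021)]{choi}
Choi, B.-C., Park, M.-J., Kim, K.~M., and Min, Y. (2021). A parallel machine scheduling problem maximizing total weighted early work. {\em Asia-Pacific Journal of Operational Research}, 38, 2150007.

\bibitem[Fernandez de la Vega and Lueker(1981)]{fl}
Fernandez de la Vega, W. and Lueker, G.~S. (1981). Bin packing can be solved within $1+\varepsilon$ in linear time. {\em Combinatorica}, 1, 349--355.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). {\em Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem[Gy\"orgyi and Kis(2020)]{gk}
Gy\"orgyi, P. and Kis, T. (2020). A common approximation framework for early work, late work, and resource leveling problems. {\em European Journal of Operational Research}, 286, 129--137. Preprint on arXiv, September 2019.

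\bibitem[Hariri et~al.(1995)]{hpw}
Hariri, A.~M.~A., Potts, C.~N., and Van Wassenhove, L.~N. (1995). Single machine scheduling to minimize total weighted late work. {\em ORSA Journal on Computing}, 7, 232--242.

\bibitem[Hochbaum and Maass(1985)]{hm}
Hochbaum, D.~S. and Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. {\em Journal of the ACM}, 32, 130--136.

\bibitem[Im et~al.(2020)]{ilm}
Im, S., Li, S., and Moseley, B. (2020). Breaking $1-1/e$ barrier for nonpreemptive throughput maximization. {\em SIAM Journal on Discrete Mathematics}, 34, 1649--1669.

\bibitem[Jansen et~al.(2020)]{jkv}
Jansen, K., Klein, K.-M., and Verschae, J. (2020). Closing the gap for makespan scheduling via sparsification techniques. {\em Mathematics of Operations Research}, 45, 1371--1392.

\bibitem[Karmarkar and Karp(1982)]{kk}
Karmarkar, N. and Karp, R.~M. (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. In {\em Proceedings of FOCS 1982}, 312--320.

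\bibitem[Kovalyov et~al.(1994)]{kpw}
Kovalyov, M.~Y., Potts, C.~N., and Van Wassenhove, L.~N. (1994). A fully polynomial approximation scheme for scheduling a single machine to minimize total weighted late work. {\em Mathematics of Operations Research}, 19, 86--93.

\bibitem[Lenstra et~al.(1990)]{lst}
Lenstra, J.~K., Shmoys, D.~B., and Tardos, \'E. (1990). Approximation algorithms for scheduling unrelated parallel machines. {\em Mathematical Programming}, 46, 259--271.

\bibitem[Li(2020)]{li}
Li, W. (2020). Improved approximation schemes for early work scheduling on identical parallel machines with common due date. arXiv:2007.12388.

\bibitem[Palma Foster et~al.(2026)]{pss}
Palma Foster, C., Schewior, K., and Soto, J.~A. (2026). Maximizing early work on identical parallel machines via the configuration LP. arXiv:2612.29277.

\bibitem[Skutella and Woeginger(2000)]{sw}
Skutella, M. and Woeginger, G.~J. (2000). A PTAS for minimizing the total weighted completion time on identical parallel machines. {\em Mathematics of Operations Research}, 25, 63--75.

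\bibitem[Sterna(2021)]{survey}
Sterna, M. (2021). Late and early work scheduling: A survey. {\em Omega}, 104, 102453.

\bibitem[Sterna and Czerniachowska(2017)]{sc}
Sterna, M. and Czerniachowska, K. (2017). Polynomial time approximation scheme for two parallel machines scheduling with a common due date to maximize early work. {\em Journal of Optimization Theory and Applications}, 174, 927--944.

\end{thebibliography}

\end{document}
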